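# HEREDITY AND THE CONVERGENCE OF BACKFITTING FOR NONPARAMETRIC INTERACTION SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The interaction selection method of Dong and Wu (2022) is defined through the limit of a kernel backfitting algorithm, and is meant to work without heredity. We determine the models for which this limit is guaranteed to exist. Let the dimension be fixed, let the bandwidths lie in the range of their consistency theorem, and let interactions that share a predictor have nearly equal bandwidths. Then the algorithm converges with probability tending to one, for every continuous positive design density on a cube and every numbering of the predictors, if and only if two conditions hold. First, the model has strong heredity, or has a predictor common to all its terms, or involves at most two predictors. Second, no predictor enters more than $1+1/\kappa$ interactions, where the constant $\kappa$ vanishes exactly for positive definite kernels. For the non-hereditary model in their simulations, we construct a regression function and a smooth design with pairwise independent uniform predictors for which the algorithm diverges throughout the bandwidth range, whether or not the bandwidths are nearly equal. Their theorem therefore cannot be extended to all such designs.

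*Key words and phrases:* Backfitting, Gauss–Seidel iteration, heredity, local constant smoothing, positive definite kernel.

## 1. Introduction

Many methods for selecting interactions require heredity, which allows an interaction only in the company of one or both of its main effects (Radchenko and James (2010); Hao, Feng and Zhang (2018)). Dong and Wu (2022), extending Wu and Stefanski (2015), proposed a nonparametric method with no such requirement. We study how far this freedom goes.

Consider the two-way interaction model
$$
Y=m(\mathbf X)+\epsilon,\qquad m(\mathbf x)=\alpha+\sum_j m_j(x_j)+\sum_{j<k}m_{jk}(x_j,x_k), \tag{1.1}
$$
with $\mathbf X\in[-1,1]^d$. Each component vanishes when one of its arguments is zero. Dong and Wu give each term an inverse bandwidth, run a backfitting algorithm to convergence, and minimize the residual sum of squares over inverse bandwidths with sum $\tau$. Their consistency theorem assumes $\tau\to\infty$ and $\tau^4/n\to0$. It asserts that the inverse bandwidths of important terms tend to infinity, and that the others tend to zero. Any extension of this theorem, to more general designs or to larger models, needs the algorithm to converge at such bandwidths.

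Buja, Hastie and Tibshirani (1989) and Ansley and Kohn (1994) proved convergence of backfitting for symmetric shrinking smoothers and for penalized least squares. For kernel smoothers in additive models, Opsomer and Ruppert (1997) and Opsomer (2000) gave sufficient conditions that restrict the dependence among the predictors. Xia (2009) removed this restriction for two predictors. Mammen, Linton and Nielsen (1999) obtained convergence under general dependence for a different algorithm, smooth backfitting. In a related direction, Cornillon, Hengartner and Matzner-Løber (2008) showed that boosting a single kernel smoother diverges when the kernel is not positive definite.

These results do not cover the algorithm of Dong and Wu, which has two special features. It passes part of each fitted interaction to the main effects, where that part is erased if the main effect has infinite bandwidth. It also smooths in the same predictor once for every interaction containing that predictor. We show that each feature can cause divergence. When overlapping interactions have nearly equal bandwidths, we identify exactly the models for which neither can. To our knowledge, no convergence criterion for this algorithm was previously available.

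Section 2 describes the algorithm. Section 3 gives the classification of models and a criterion for a given design. Section 4 presents the divergent examples, and Section 5 discusses their scope. Conditions and proofs are in the Appendix.

## 2. Backfitting for the Two-way Interaction Model

Conditions 1–4 in the Appendix hold throughout. They require a regular kernel $K$, a continuous positive design density $f$, independent errors with finite variance, fixed $d$, and the above range of $\tau$.

### 2.1. The algorithm

A *term* $u$ is a set of one or two predictors. Let $\mathcal H$ be the space of continuous functions of the form (1.1), with the supremum norm $\|\cdot\|$. The component of $F\in\mathcal H$ belonging to $u$ is written $F_u=A_uF$. With $\mathbf e_j$ the unit vectors,
$$
A_jF=F(x_j\mathbf e_j)-F(\mathbf 0),\qquad A_{jk}F=F(x_j\mathbf e_j+x_k\mathbf e_k)-F(x_j\mathbf e_j)-F(x_k\mathbf e_k)+F(\mathbf 0).
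$$
For an inverse bandwidth $\lambda_u\ge0$, the local constant smoother is
$$
\hat S_u\mathbf y(\mathbf x)=\frac{\sum_i w_u(\mathbf x,\mathbf X_i)y_i}{\sum_i w_u(\mathbf x,\mathbf X_i)},\qquad w_u(\mathbf x,\mathbf x')=\prod_{j\in u}K\{\lambda_u(x_j-x_j')\}.
$$
It acts on a function through the values at the design points. For the intercept, let $\hat S_\emptyset$ be the sample mean and $A_\emptyset F=F(\mathbf 0)$.

In terms of the total fit $F$, Algorithm 1 of Dong and Wu starts from $\hat m^{(0)}=\bar Y$ and repeats the updates
$$
F\leftarrow F-F_u+\hat S_u\{\mathbf Y-(F-F_u)\}. \tag{2.1}
$$
One sweep visits all pairs in lexicographic order, then all single predictors in increasing order, and then the intercept. Their recentering steps leave $F$ unchanged and recompute its components.

A sweep has the form $F\mapsto\hat TF+\hat U\mathbf Y$, where $\hat T$ is the ordered product of the operators $(I-\hat S_u)(I-A_u)$. Because $\hat T$ annihilates constants,
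$$
\hat m^{(t+1)}-\hat m^{(t)}=\hat T^t\hat U\mathbf Y,\qquad t\ge1. \tag{2.2}
$$
We say that the algorithm *diverges* if the norm of (2.2) grows exponentially in $t$.

### 2.2. Models and bandwidths

A *model* $\mathcal S$ is a set of terms, consisting of main effects $\mathcal M$ and pairs $\mathcal I$. Let $\mathcal H_{\mathcal S}=\{F\in\mathcal H:F_u=0\text{ for all terms }u\notin\mathcal S\}$. Write $N_j=\{k:\{j,k\}\in\mathcal I\}$ and $D=\max_j|N_j|$. We call $\mathcal S$ *essentially hereditary* if at least one of the following holds.

- **(H1)** Strong heredity: $\{j,k\}\in\mathcal I$ implies $j,k\in\mathcal M$.
- **(H2)** Some predictor belongs to every term of $\mathcal S$.
- **(H3)** The terms of $\mathcal S$ involve at most two predictors.

For small $\eta>0$, define
$$
\mathcal R_n(\eta)=\{\boldsymbol\lambda:\ \eta^{-1}\le\lambda_u\le\tau\text{ for }u\in\mathcal S,\quad 0\le\lambda_u\le\eta\text{ for }u\notin\mathcal S\}.
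$$
When $\mathcal S$ is the true model, the theorem of Dong and Wu places their optimizer in $\mathcal R_n(\eta)$ with probability tending to one, for every $\eta$. (Their printed statement has bandwidths where their Section 3 shows that inverse bandwidths are meant.) Let $\mathcal B_n(\eta)$ be the *balanced* part of $\mathcal R_n(\eta)$, where $\lambda_u\le(1+\eta)\lambda_{u'}$ whenever $u,u'\in\mathcal I$ share a predictor.

### 2.3. Kernel and design constants

Put $W_+(x)=\int_0^\infty K(x-y)\,dy$ and
$$
\kappa_0=-\inf_\omega\int K(x)\cos(\omega x)\,dx,\qquad
\kappa=-\inf_{0\ne g\in L_2(0,\infty)}\frac{\int_0^\infty\!\int_0^\infty K(x-y)g(x)g(y)\,dx\,dy}{\int_0^\infty W_+g^2}.
$$
Thus $-\kappa_0$ and $-\kappa$ are the lowest spectral values of local constant smoothing on a line and on a half-line. Translating $g$ to infinity and using $1/2\le W_+\le1$ gives $0\le\kappa_0\le\kappa\le2\kappa_0$. Also $\kappa\le1$, because the smoother is a contraction. In particular, $\kappa=0$ exactly when $K$ is positive definite. Set $\kappa(s)=\kappa_0$ for $|s|<1$ and $\kappa(\pm1)=\kappa$.

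Dependence among the partners of $X_j$ is measured by
$$
\mu_j(s)=\sup_{(v_k)}\frac{\operatorname{var}\{\sum_{k\in N_j}v_k(X_k)\mid X_j=s\}}{\sum_{k\in N_j}\operatorname{var}\{v_k(X_k)\mid X_j=s\}}-1,
$$
with $\mu_j=0$ if $N_j$ is empty. Finally, let
$$
\gamma=\max_j\sup_{|s|\le1}\kappa(s)\mu_j(s).
$$

## 3. Convergence

**Theorem 1.** *Under Conditions 1–4, the following are equivalent for a model $\mathcal S$.*

*(i) For every numbering of the predictors and every continuous positive density $f$, there is an $\eta>0$ such that, with probability tending to one, the algorithm converges for all $\boldsymbol\lambda\in\mathcal B_n(\eta)$ and all response vectors.*

*(ii) The model is essentially hereditary, and $\kappa(D-1)\le1$.*

For the Gaussian and triangular kernels, $\kappa=0$ and only heredity matters. The Epanechnikov kernel has Fourier transform $3(\sin\omega-\omega\cos\omega)/\omega^3$, so $\kappa_0=0.086\ldots$. Its degree condition holds for $D\le6$ and fails for $D\ge13$. With this kernel, (i) fails for the full two-way model as soon as $d\ge14$.

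For a given design, the threshold is $\gamma=1$.

**Theorem 2.** *Assume Conditions 1–4.*

*(a) Let $\mathcal S$ be essentially hereditary and $\gamma<1$. There are $\eta,C>0$ and $\theta<1$ such that, with probability tending to one, for all $\boldsymbol\lambda\in\mathcal B_n(\eta)$ and all response vectors, the iterates have a limit $\hat m$ and*
$$
\|\hat m^{(t)}-\hat m\|\le C\theta^t\max_i|Y_i|.
$$
*On the same event, under (1.1),*
$$
\|\hat m-m\|\le C\Big\{|\bar\epsilon|+\max_u\|\hat S_u(m_u+\boldsymbol\epsilon)-m_u\|\Big\}. \tag{3.1}
$$

*(b) Let $\gamma>1$. There are $c>0$ and $\theta>1$ with the following property. For each $t\ge1$ there is an $\eta>0$ such that, with probability tending to one,*
$$
\sup_{\max_i|y_i|\le1}\|\hat T^t\hat U\mathbf y\|\ge c\,\theta^t\qquad\text{for all }\boldsymbol\lambda\in\mathcal B_n(\eta).
$$

The right side of (3.1) contains the errors of oracle smoothers, each of which knows all the other components. For a positive definite kernel, $\gamma=0$, so part (a) places no limit on the strength of the dependence.

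## 4. Divergence and a Toy Example

### 4.1. Models without heredity

**Theorem 3.** *Assume Conditions 1, 3 and 4, and let $\mathcal S$ not be essentially hereditary. There are a numbering of the predictors, a smooth positive density with uniform marginals, and a proper closed subspace $\mathcal N\subset\mathcal H_{\mathcal S}$ with the following property. For every $m\in\mathcal H_{\mathcal S}\setminus\mathcal N$, there is an $\eta>0$ such that, with probability tending to one, the algorithm diverges simultaneously for all $\boldsymbol\lambda\in\mathcal B_n(\eta)$.*

The complement of $\mathcal N$ is open and dense. Hence $m$ can be taken to be a polynomial whose important terms are exactly those of $\mathcal S$.

### 4.2. A toy example

Write $\langle\cdot\rangle$ for an average under the uniform distribution. Put
$$
\sigma(x)=\tanh(10x),\qquad r(x)=1-2e^{-400x^2},\qquad \nu=\langle\sigma^2\rangle,\qquad\bar r=\langle r\rangle. \tag{4.1}
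$$
Then $\nu>0.9$, $\bar r>0.9$ and $r(0)=-1$. We abbreviate $\sigma(x_j)$ and $r(x_j)$ to $\sigma_j$ and $r_j$.

Examples 3 and 4 of Dong and Wu use $\mathcal M=\{1,2\}$ and $\mathcal I=\{\{1,2\},\{1,3\},\{4,5\}\}$. Keep this model and numbering, and take
$$
f(\mathbf x)=2^{-d}(1+\sigma_1\sigma_2\sigma_4r_5). \tag{4.2}
$$
The predictors are uniform and pairwise independent.

To see the mechanism, replace the smoothers in the model by conditional expectations, and let the current error be $a\sigma_4(r_5+1)+b\sigma_1\sigma_2$. The update of $\{1,2\}$ sets $b=-a\nu\langle r(r+1)\rangle$. The update of $\{4,5\}$ then produces
$$
-b\nu^2\sigma_4r_5=-b\nu^2\sigma_4(r_5+1)+b\nu^2\sigma_4 .
$$
The last summand is a main effect of $X_4$, and is erased. One sweep therefore multiplies $a$ by $\nu^3\langle r(r+1)\rangle>1.2$. The sample algorithm inherits this instability.

**Corollary 1.** *For this model and the density (4.2), the conclusion of Theorem 3 holds with $\mathcal R_n(\eta)$ in place of $\mathcal B_n(\eta)$.*

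Thus, with probability tending to one, the selection criterion of Dong and Wu is undefined on the whole region where their theorem would place its minimizer. This holds for every kernel in Condition 1 and every $\tau$ in their range.

### 4.3. Models with a high degree

**Theorem 4.** *Assume Conditions 1, 3 and 4, and let $0<\rho<1$ satisfy $\kappa\rho(D-1)>1$. There is a smooth positive density, with uniform marginals and pairwise maximal correlations at most $\rho$, with the following property. Fix any sufficiently small $h>0$, and take $\lambda_u=1/h$ on $\mathcal S$ and $\lambda_u=0$ elsewhere. For every $m\in\mathcal H_{\mathcal S}$ outside a proper closed subspace, which may depend on $h$, the algorithm diverges with probability tending to one.*

Theorem 4 applies even under strong heredity. If the kernel is not positive definite, correlations of order $1/D$ suffice for divergence.

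## 5. Discussion

Theorem 1 suggests a repair: fit both main effects of every fitted interaction, use a positive definite kernel, and balance the bandwidths. The price is that the fitted model is hereditary.

The technical conditions of Dong and Wu are in their supplement, which we have not consulted. We do not claim that (4.2) satisfies them. Corollary 1 shows that no version of their theorem can cover all smooth positive designs, even with pairwise independent predictors. It concerns their algorithm run to convergence, and not variants that stop early or solve the backfitting equations directly.

Two questions remain. Our convergence results need balanced bandwidths, and the degree threshold may be smaller without balance. Also, for models of high degree, we prove divergence at each small fixed bandwidth. Over the entire balanced range, we prove only the exponential amplification in Theorem 2(b).

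## Appendix: Conditions and Proofs

**Condition 1.** $K$ is an even Lipschitz probability density, $K(0)>0$, and $K(x)+|K'(x)|\le Ce^{-|x|}$ almost everywhere.

**Condition 2.** The $\mathbf X_i$ are independent, with a common continuous positive density $f$ on $[-1,1]^d$.

**Condition 3.** $m\in\mathcal H$, and the errors are independent and identically distributed, independent of the design, with mean zero and finite variance.

**Condition 4.** $d$ is fixed, $\tau\to\infty$ and $\tau^4/n\to0$.

Constants $c,C$ may depend on $K$, $f$ and $d$. Spaces are complexified in spectral arguments.

### A.1. Reduction to deterministic sequences

Let $\mathbb E$ and $\mathbb E_n$ denote population and sample averages, and put $S_uF(\mathbf x)=\mathbb E\{w_u(\mathbf x,\cdot)F\}/\mathbb Ew_u(\mathbf x,\cdot)$. Choose integers $q$ with $q/\tau\to\infty$ and $\delta_n=(q^4/n)^{1/4}\to0$. Cut each coordinate into $q$ equal intervals. A *$u$-cell* specifies one interval for each coordinate in $u$.

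A bounded sequence in $\mathcal H$ is *tame* if, for each $u$, the largest oscillation of its $u$-component on a $u$-cell tends to zero. Convergent sequences are tame, and so are bounded sequences with Lipschitz constants $O(\tau)$.

**Lemma 1.** *There are events $\mathcal E_n$, with probability tending to one, on which the following hold uniformly in $0\le\lambda_u\le\tau$. The function $\hat S_u\mathbf y$ is well defined, with Lipschitz constant at most $C\lambda_u\max_i|y_i|$. For every tame sequence, $\|(\hat S_u-S_u)F_n\|\to0$. Finally, $\|\hat S_u\boldsymbol\epsilon\|\to0$.*

*Proof.* Let $\mathcal E_n$ be the event that, for all terms $u,u'$ and all $u$-cells $B$,
$$
\sum_{u'\text{-cells }B'}|(\mathbb E_n-\mathbb E)1_{B\cap B'}|\le\delta_n\mathbb E1_B,\qquad |\mathbb E_n\epsilon1_B|\le\delta_n\mathbb E1_B,\qquad \mathbb E_n|\epsilon|1_B\le(1+\mathbb E|\epsilon|)\mathbb E1_B .
$$
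We have $\mathbb E1_B\ge cq^{-2}$. The first sum is a maximum over at most $2^{q^2}$ choices of signs. By Bernstein's inequality, the first requirement fails with probability at most $Cq^22^{q^2}e^{-c\sqrt n}\to0$. By Chebyshev's inequality, the others fail with probability at most $Cq^4/(n\delta_n^2)\to0$.

Fix $\mathbf x$, and put $\bar w=\prod_{j\in u}e^{-\lambda_u|x_j-x'_j|}$. Then $w_u\le C\bar w$ and $|\nabla w_u|\le C\lambda_u\bar w$. The function $\bar w$ varies by a bounded factor on a cell. Both $\mathbb Ew_u$ and $\mathbb E\bar w$ are of order $(1+\lambda_u)^{-|u|}$. If $g$ is a function of $\mathbf x_{u'}$ with $\|g\|\le1$ and cell oscillations at most $\omega$, approximation by constants on cells gives
$$
|(\mathbb E_n-\mathbb E)w_ug|\le C(\delta_n+\tau/q+\omega)\mathbb Ew_u,\qquad |\mathbb E_nw_u\epsilon|\le C(\delta_n+\tau/q)\mathbb Ew_u .
$$
These bounds give $\mathbb E_nw_u\sim\mathbb Ew_u$ and both limits. The Lipschitz bound follows from the quotient rule and $\mathbb E_n\bar w\le C\mathbb Ew_u$. ∎

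An *admissible sequence* consists of sample sizes tending to infinity, samples in $\mathcal E_n$, and vectors $\boldsymbol\lambda\in\mathcal B_n(\eta_n)$ with $\eta_n\to0$. Suppose that a property holds eventually along every admissible sequence. Then, for some $\eta$ and all large $n$, it holds on $\mathcal E_n$ for all $\boldsymbol\lambda\in\mathcal B_n(\eta)$, since otherwise the failures would form an admissible sequence. Bounds along admissible sequences give uniform bounds in the same way. We work along such a sequence and usually omit the index $n$.

For an interval $J$, define
$$
\mathsf K_{J,h}g(x)=\frac1{hW(x)}\int_JK\Big(\frac{x-y}h\Big)g(y)\,dy,\qquad W(x)=\frac1h\int_JK\Big(\frac{x-y}h\Big)dy .
$$
This is a self-adjoint contraction on $L_2(J,W)$. Let $\mathsf K_u$ apply $\mathsf K_{[-1,1],1/\lambda_u}$ to each coordinate in $u$. Let $P_u$ be conditional expectation given $\mathbf X_u$. By Lemma 1 and uniform continuity of $f$, every tame $F$ satisfies
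$$
\hat S_uF=P_u\mathsf K_uF+o(1)\quad(u\in\mathcal S),\qquad \hat S_uF=\mathbb EF+o(1)\quad(u\notin\mathcal S). \tag{A.1}
$$
Define $T_0,U_0$ like $\hat T,\hat U$, with $\hat S_u$ replaced by $P_u$ on $\mathcal S$ and by $\mathbb E$ elsewhere. Then $\hat T\to T_0$ strongly and $\hat U\mathbf Y\to U_0m$. In $T_0$, the update of $u\in\mathcal S$ is $I-P_u$. The update of any other term erases $F_u$ and subtracts the mean.

The $u$-component of $\hat TF$ is fixed at the update of $u$, and is $A_u$ applied to an output of $\hat S_u$. Hence $\hat T$ maps bounded sequences to tame ones whose components outside $\mathcal S$ tend to zero. Likewise, $T_0$ maps into $\mathcal H_{\mathcal S}$. The operators $\hat T$ are uniformly bounded and have finite rank.

### A.2. Local analysis and compactness

Fix $j$ with $N_j\neq\emptyset$, and fix $s\in[-1,1]$. A bounded sequence $e_n$ is *locally small* if
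$$
\lim_{\delta\downarrow0}\limsup_n\sup_{|x_j-s|\le\delta}|e_n|=0.
$$
For bounded sequences of functions of $(x_j,x_k)$, write $g\simeq g'$ if $g-g'$ is the sum of a bounded function of $x_j$, a bounded function of $x_k$, and a locally small remainder.

Let $J$ be $\mathbb R$, $[-1,\infty)$ or $(-\infty,1]$, according as $|s|<1$, $s=-1$ or $s=1$. Extend functions of $x_j$ to $J$ by their endpoint values. Let $h$ be the bandwidth of one pair in $\mathcal I$ containing $j$, and let $\mathsf K=\mathsf K_{J,h}$ act on $x_j$. Its spectrum lies in $[-\kappa(s),1]$.

Put $\Gamma_{kl}v(x_k)=E\{v(X_l)\mid X_k=x_k,X_j=s\}$. Let $\mathbb H$ be the direct sum, over $k\in N_j$, of the $L_2$ spaces of $X_k$ given $X_j=s$, each taken modulo constants. The blocks $\Gamma_{kl}$, $k\ne l$, with zero diagonal, form a compact self-adjoint operator $\Gamma=L+L^*$ on $\mathbb H$, where $L$ is strictly lower triangular. The largest spectral value of $\Gamma$ is $\mu_j(s)$. Because $f>0$,
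$$
((I+\Gamma)\mathbf v,\mathbf v)=\operatorname{var}\Big\{\sum_kv_k(X_k)\,\Big|\,X_j=s\Big\}>0\qquad(\mathbf v\ne0). \tag{A.2}
$$

**Lemma 2.** *Let $F$ be tame, with $F_{u'}\to0$ for all pairs $u'\notin\mathcal I$. For $u=\{j,k\}\in\mathcal I$,*
$$
A_u\hat S_u(F-F_u)\simeq\sum_{l\in N_j\setminus\{k\}}\mathsf K\Gamma_{kl}F_{jl}.
$$

*Proof.* Apply (A.1) to each component. The image of $F_j$ is a function of $x_j$. If a component does not involve $x_j$, its image depends on $x_j$ only through a uniformly continuous conditional density, and is therefore $\simeq0$. The image of $F_{jl}$ is
$$
\int(\mathsf K_{[-1,1],1/\lambda_u}F_{jl})(x_j,x_l)\,f(x_l\mid x_j,x_k)\,dx_l .
$$
Replace $x_j$ by $s$ in the density, $[-1,1]$ by $J$, and $1/\lambda_u$ by $h$. Each change is locally small, the last because $\lambda_uh\to1$. Applying $A_u$ changes the result only by univariate functions. ∎

The next lemma is the main step. It combines the quadratic form argument for Gauss–Seidel iteration (Reich (1949)) with the exponential weights of Combes and Thomas (1973).

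**Lemma 3.** *Let $\gamma<1$ and $|z|\ge1$. If $g=g_n$ is bounded in $\mathcal H$ and $(\hat T-z)g\to0$, then $g$ has a convergent subsequence.*

*Proof.* The sequence $g=z^{-1}\hat Tg+o(1)$ is tame, and its components outside $\mathcal S$ tend to zero. Consider the sweep that maps $g$ to $\hat Tg$. A pair component equals $g_u$ before its update and $zg_u+o(1)$ afterwards. The pairs containing $j$ are visited in increasing order of their other element. Lemma 2 gives
$$
g_{jk}\simeq-\mathsf K\Big(\sum_{l<k}\Gamma_{kl}g_{jl}+z^{-1}\sum_{l>k}\Gamma_{kl}g_{jl}\Big),\qquad k\in N_j, \tag{A.3}
$$
with sums over $l\in N_j$.

Put $B=L+z^{-1}L^*$. We claim that $I+aB$ is invertible for $a\in[-\kappa(s),1]$. Since $B$ is compact, it suffices to exclude a unit null vector $\mathbf v$. For such a vector, $b=a(L\mathbf v,\mathbf v)$ satisfies $1+b+z^{-1}\bar b=0$. Hence $|1+b|\le|b|$, that is,
$$
1+a(\Gamma\mathbf v,\mathbf v)=1+2\operatorname{Re}b\le0.
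$$
This contradicts (A.2) if $a\ge0$, and contradicts $\gamma<1$ if $a<0$. The claim follows. By the spectral theorem for $\mathsf K$, the operator $I+B\mathsf K$ on $L_2(J,W;\mathbb H)$ has an inverse bounded independently of $h$.

Regard $\mathbf g(x)=(g_{jk}(x,\cdot))_k$ as an $\mathbb H$-valued function of $x=x_j$. By (A.3), $(I+B\mathsf K)\mathbf g=\mathbf b+\mathbf e$, where $\mathbf b$ is bounded and constant in $x$, and $\mathbf e$ is locally small. Since $\mathsf K1=1$, the function $\mathbf v=\mathbf g-(I+B)^{-1}\mathbf b$ satisfies $(I+B\mathsf K)\mathbf v=\mathbf e$.

For $x_0\in J$, let $\chi(x)=e^{-\zeta|x-x_0|/h}$. By Young's inequality, the $L_2$ operator norm of $\chi\mathsf K\chi^{-1}-\mathsf K$ is at most $C\int K(x)(e^{\zeta|x|}-1)\,dx$. For a small fixed $\zeta>0$, it follows that $\|\chi\mathbf v\|_2\le C\|\chi\mathbf e\|_2$. The Cauchy–Schwarz inequality now gives
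$$
\|\mathsf K\mathbf v(x_0)\|_{\mathbb H}^2\le\frac Ch\|\chi\mathbf v\|_2^2\le\frac Ch\int_Je^{-2\zeta|x-x_0|/h}\|\mathbf e(x)\|_{\mathbb H}^2\,dx .
$$
Because $h\to0$, the function $\mathsf K\mathbf v$ is locally small.

Each $\Gamma_{kl}$ is bounded from $L_2$ to the supremum norm. Substitution in (A.3) therefore gives $g_{jk}\simeq0$. Since $g_{jk}(\cdot,0)=0$, the difference $g_{jk}(x_j,x_k)-g_{jk}(s,x_k)$ is locally small. This holds for every $s$, and with $j$ and $k$ interchanged. By the Arzelà–Ascoli theorem, all pair components converge along a subsequence.

For $j\in\mathcal M$, we have $zg_j=-A_j\hat S_j(F-F_j)+o(1)$, where $F$ is the function just before the update of $j$. The pair components of $F$ converge along the subsequence, and so do their images under $\hat S_j$. For $l\ne j$, $\hat S_jF_l=P_jF_l+o(1)$, and the functions $P_jF_l$ are equicontinuous. The main effects thus converge along a further subsequence, as does the intercept. ∎

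The following transfer argument is in the spirit of Anselone (1971).

**Lemma 4.** *Let finite rank operators $T_n$ converge strongly to $T$. Suppose that the conclusion of Lemma 3 holds for $T_n$, for every $|z|\ge1$ and along every subsequence.*

*(a) If a closed set $Z\subset\{|z|\ge1\}$ contains no eigenvalue of $T$, then $(z-T_n)^{-1}$ is bounded uniformly in $z\in Z$ and large $n$.*

*(b) Suppose $\limsup_t\|T^tG\|^{1/t}>1$. There is a bounded projection $\Pi$, determined by $T$ and $G$, with $\Pi G\ne0$ and the following property. If $G_n\to G'$ and $\Pi G'\ne0$, then $\|T_n^tG_n\|$ grows exponentially in $t$ for all large $n$.*

*Proof.* (a) The $T_n$ are uniformly bounded and have finite rank. If (a) fails, there are $z\in Z$ and unit vectors $g_n$ with $(T_n-z)g_n\to0$ along a subsequence. A limit point of $g_n$ is an eigenvector of $T$, a contradiction.

(b) Let $|z|>1$, and let $g_i$ be bounded with $(T-z)g_i\to0$. Choose increasing $n_i$ with $(T_{n_i}-T)g_i\to0$. By hypothesis, $g_i$ has a convergent subsequence. Hence $T-z$ has closed range and finite dimensional kernel. On a connected open set of such $z$, the dimensions of the kernel and cokernel are constant apart from isolated points (Kato (1966), Section IV.5). Thus $T-z$ is invertible for all but countably many $z$ with $|z|>1$.

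Choose $\theta$ strictly between $1$ and $\limsup_t\|T^tG\|^{1/t}$ so that the circle $|z|=\theta$ misses the spectrum. Put
$$
\Pi=I-\frac1{2\pi i}\oint_{|z|=\theta}(z-T)^{-1}dz .
$$
Then $\Pi G\ne0$, since otherwise $T^tG=O(\theta^t)$. By (a), the resolvents of $T_n$ converge boundedly and strongly on the circle. The corresponding projections therefore satisfy $\Pi_nG_n\to\Pi G'\ne0$. The range of $\Pi_n$ is finite dimensional, and all eigenvalues of $T_n$ on it exceed $\theta$ in modulus. ∎

### A.3. Proof of Theorem 2

**Part (a).** Suppose $T_0g=zg$ with $|z|\ge1$, so that $g\in\mathcal H_{\mathcal S}$. We show that $g=0$. Recall that if a product of orthogonal projections does not shorten a vector, then each factor fixes that vector.

Under (H1), every update preserves $\mathcal H_{\mathcal S}$, so nothing is erased. Each update acts as $I-P_u$ or $I-\mathbb E$, an orthogonal projection in $L_2(f)$. Hence $\mathbb Eg=0$ and $P_ug=0$ for all $u\in\mathcal S$. Thus $g$ is orthogonal to its own components, and $g=0$.

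Now suppose (H1) fails, so that $\mathcal I\neq\emptyset$. Under (H3), the update of the only pair annihilates $g$.

Under (H2), let $j$ be the common predictor. Then $g$ is constant on the hyperplane $x_j=0$. Every update preserves this property, so the only nonzero component that can be erased is $F_j$. Erasing it does not change $(I-P_j)F$, and $P_j$ commutes with $P_u$ for $u\in\mathcal S$. Hence $\tilde g=(I-P_j)g$ satisfies $z\tilde g=\prod_{u\in\mathcal S}(I-P_u)\tilde g$, and $\tilde g=0$ as before. So $g$ is a function of $x_j$, and the first update in $\mathcal I$ annihilates it.

Lemmas 3 and 4(a) now bound $(z-\hat T)^{-1}$ uniformly on $|z|\ge1$. A Neumann series extends the bound to $|z|\ge\theta$ for some $\theta<1$. Cauchy's formula gives $\|\hat T^t\|\le C\theta^t$, and (2.2) gives the first assertion.

Under (2.1), the error $e=F-m$ becomes $(I-\hat S_u)(I-A_u)e+\xi_u$, where $\xi_u=\hat S_u(m_u+\boldsymbol\epsilon)-m_u$ and $\xi_\emptyset=\bar\epsilon$. Hence $\|(I-\hat T)(\hat m-m)\|\le C\max_u\|\xi_u\|$, with $u=\emptyset$ included. This proves (3.1).

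**Part (b).** Choose $j$ and $s$ with $a\mu>1$, where $a=\kappa(s)$ and $\mu=\mu_j(s)$. The function $\mu_j$ is a supremum of continuous functions. If $\kappa=\kappa_0$, we may therefore take $|s|<1$.

There is a nonconstant bounded Lipschitz function $\phi$ with $\mathsf K_{J-s,1}\phi=-a\phi$. If $|s|<1$, take a cosine at a frequency attaining $\kappa_0$. Otherwise $\kappa>\kappa_0$. Since $1/W_+-1\in L_2(0,\infty)$, the half-line smoother differs by a Hilbert–Schmidt operator from convolution compressed to the half-line. The latter has spectrum in $[-\kappa_0,1]$. By the Fredholm alternative, $-\kappa$ is an eigenvalue. The eigenvalue equation and Condition 1 make its eigenfunction bounded and Lipschitz.

Let $\Gamma\mathbf v=\mu\mathbf v$ with $\mathbf v\ne0$. The $v_k$ are continuous, because $\mu>0$. Put $\phi_n=\phi\{(x_j-s)/h\}$ and $G=\phi_n\sum_kv_k(x_k)$. Scale $\mathbf v$ so that $\|G\|\le1$ for all $n$, and use the responses $y_i=G(\mathbf X_i)$. By (A.1) and Lemma 2,
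$$
A_{jk}\hat S_{jk}G\simeq-a(1+\mu)\phi_nv_k .
$$
The operators $\mathsf K\Gamma_{kl}$ respect $\simeq$. Induction with Lemma 2 gives $\hat m^{(t)}_{jk}\simeq\phi_nb_k^{(t)}$, where $\mathbf b^{(0)}=0$ and
$$
(I-aL)\mathbf b^{(t+1)}=aL^*\mathbf b^{(t)}-a(1+\mu)\mathbf v .
$$
This recursion has the fixed point $\mathbf b^*=a(1+\mu)\mathbf v/(a\mu-1)$. Put $M=I-a\Gamma$, $\mathbf e_t=\mathbf b^{(t)}-\mathbf b^*$, $\Delta_t=\mathbf e_t-\mathbf e_{t+1}$ and $Q_t=-(M\mathbf e_t,\mathbf e_t)$. Then
$$
Q_0>0,\qquad(I-aL)\Delta_t=M\mathbf e_t,\qquad Q_{t+1}=Q_t+\|\Delta_t\|_{\mathbb H}^2 .
$$
The negative spectrum of $M$ is finite, so $Q_t\le C\|M\mathbf e_t\|_{\mathbb H}^2\le C\|\Delta_t\|_{\mathbb H}^2$. Hence $Q_t$ and $\|\Delta_t\|_{\mathbb H}$ grow geometrically.

Choose $p,p'$ with $\phi(p)\ne\phi(p')$. Take the mixed difference of $\hat m^{(t+1)}-\hat m^{(t)}$ between $x_j=s+hp$ and $x_j=s+hp'$, and between two values of $x_k$. This removes everything except the $\{j,k\}$-component. Maximizing over $k$ and the two values gives
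$$
\liminf_n\|\hat m^{(t+1)}-\hat m^{(t)}\|\ge c|\phi(p)-\phi(p')|\,\|\Delta_t\|_{\mathbb H},
$$
which proves (b). ∎

### A.4. Proofs of Theorem 3 and Corollary 1

We construct a density and an $F\in\mathcal H$ for which $\|T_0^tF\|$ grows exponentially, using the functions (4.1). Additive constants are ignored, since every update annihilates them. Because (H1) fails, there is a pair $\{j,k\}\in\mathcal I$ with $j\notin\mathcal M$.

**Case 1.** *Some such pair is disjoint from a term $u^*\in\mathcal S$ that is either a pair, or a single predictor lying in no pair of $\mathcal I$.*

Number the predictors so that $u^*=\{1,2\}$ or $u^*=\{d\}$, respectively. Put $\sigma_*=\prod_{l\in u^*}\sigma_l$ and $f\propto1+\sigma_jr_k\sigma_*$. Consider functions
$$
F=\sigma_j\Big\{c+a(r_k+1)+\sum_{l\in u^*\cap N_j}\alpha_l(x_l)\Big\}+\sigma_*\beta(\mathbf x_{u^*}),
$$
where $\alpha_l(0)=0$, and $\alpha_l$ and $\beta$ are even in each argument.

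Let $u\in\mathcal S$ with $j\notin u$ and $u\ne u^*$, and choose $l\in u^*\setminus u$. Reversing the signs of $x_j$ and $x_l$ preserves $f$ and reverses $F$, so $P_uF=0$. Updates outside $\mathcal S$ do nothing, except that the update of $\{j\}$ sets $c=0$. Updates of pairs in $\mathcal I$ containing $j$ may change $c$. Apart from this, direct integration shows that the only changes are
$$
\begin{aligned}
\{j,k\}:&\quad a\leftarrow-\langle\sigma_*^2\beta\rangle,\\
\{j,l\},\ l\in u^*\cap N_j:&\quad \alpha_l\leftarrow-\bar r\sigma_l^2\langle\sigma^2\beta(x_l,\cdot)\rangle,\\
u^*:&\quad \beta\leftarrow-\nu\Big\{\bar rc+a\langle r(r+1)\rangle+\bar r\sum_l\alpha_l\Big\}.
\end{aligned} \tag{A.4}
$$
Start from $a=1$, $\beta=-1$ and $c=\alpha_l=0$. By the numbering, $c=0$ whenever $u^*$ is updated. If $\beta\le-b<0$ after one update of $u^*$, then $a\ge\nu^2b$ and $\alpha_l\ge0$ before the next. That update gives $\beta\le-\nu^3\langle r(r+1)\rangle b<-1.2b$.

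Suppose Case 1 does not apply. Then every predictor of the model lies in a pair of $\mathcal I$, and every such pair meets $\{j,k\}$. Of two disjoint pairs, one would contain $j$, which would give Case 1. So any two pairs intersect, and $\mathcal I$ is a triangle or a star. A star has at least two leaves because (H3) fails, and has a leaf in $\mathcal M$ because (H2) fails. Three cases remain.

**Case 2.** *$\mathcal I$ is a triangle on $\{1,2,3\}$, and $3\notin\mathcal M$.*

Take $f\propto1+\sigma_1\sigma_2\sigma_3$. The last two rules of (A.4) hold with $j=3$, $u^*=\{1,2\}$, $r\equiv1$ and $a=0$. If $c=0$ and $\alpha_1=\alpha_2=\alpha$, one sweep gives
$$
\alpha\leftarrow\nu\sigma^2(\nu\alpha+\langle\sigma^2\alpha\rangle).
$$
Starting from $\alpha=\sigma^2$, the function $\alpha$ remains a nonnegative increasing function of $\sigma^2$. Chebyshev's association inequality gives $\langle\sigma^4\alpha\rangle\ge\nu\langle\sigma^2\alpha\rangle$ and $\langle\sigma^4\rangle\ge\nu^2$. Each sweep thus multiplies $\langle\sigma^2\alpha\rangle$ by at least $2\nu^3>1.4$.

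**Case 3.** *$\mathcal I$ is a star with center $1$, and has leaves $2\notin\mathcal M$ and $3\in\mathcal M$.*

Take $f\propto1+r_1\sigma_2\sigma_3$ and $F=\sigma_2a(x_1)+\sigma_3b(x_1)$, with $b(0)\neq0$. Reversing the signs of $x_2$ and $x_3$ shows that only four updates act. The update of $\{1,2\}$ sets $a=-\nu rb$. The update of $\{1,3\}$ sets $b=-\nu ra$, after which $P_3F=0$. The update of $\{2\}$ erases $a(0)\sigma_2$. The update of $\{3\}$ then adds $a(0)\nu\bar r\sigma_3$. Since $r(0)=-1$, a sweep multiplies $b(0)$ by $\nu^2(1+\bar r)>1.5$.

**Case 4.** *$\mathcal I$ is a star with center $1\notin\mathcal M$, and has leaves $2$ and $3$ with $3\in\mathcal M$.*

Take $f\propto1+\sigma_1r_2\sigma_3$. Let $F$ be a function of $(x_1,x_2)$ plus a function of $(x_1,x_3)$, and let it change sign when $x_1$ and $x_3$ both do. Only the updates of $\{1,2\}$, $\{1,3\}$, $\{1\}$ and $\{3\}$ act, and they preserve this form. Define the odd function $p(x_1)=\sigma_1\langle\sigma F(x_1,0,\cdot)\rangle$. After the two pair updates, $F=-p(r_2-\tilde r)$, where
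$$
\tilde r=P_{13}r_2=\bar r+(\langle r^2\rangle-\bar r^2)\frac{\sigma_1\sigma_3}{1+\bar r\sigma_1\sigma_3}.
$$
The update of $\{1\}$ erases $(1+\bar r)p$. The update of $\{3\}$ then adds $\bar r(1+\bar r)\langle\sigma p\rangle\sigma_3$. Thus
$$
p\leftarrow\sigma_1\langle\sigma\tilde r(x_1,\cdot)\rangle\,p+\nu\bar r(1+\bar r)\langle\sigma p\rangle\sigma_1 .
$$
The multiplier $\sigma_1\langle\sigma\tilde r(x_1,\cdot)\rangle$ is nonnegative. Starting from $F=\sigma_3$, the inequality $\sigma p\ge0$ is preserved. Each sweep multiplies $\langle\sigma p\rangle$ by at least $\nu^2\bar r(1+\bar r)>1.3$.

**Passage to the sample.** For any density in Condition 2, each conditional pair density is at least $c$ times the product of its marginals. Subtracting this product shows that
$$
\|\Gamma_{kl}\|\le1-c\quad\text{uniformly in }j,k,l,s. \tag{A.5}
$$
In each design above, given any one predictor, at most one pair of the others is dependent. Hence $\gamma\le\kappa(1-c)<1$, and Lemma 3 applies.

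Let $F$ be the starting function, and put $m^*=T_0F\in\mathcal H_{\mathcal S}$. With response $m^*$, every limiting update fixes $m^*$. Thus $U_0m^*=(I-T_0)m^*$, and
$$
T_0^tm^*=m^*-\sum_{i<t}T_0^iU_0m^*.
$$
It follows that $\limsup_t\|T_0^tU_0m^*\|^{1/t}>1$. Apply Lemma 4(b) with $G=U_0m^*$, and set $\mathcal N=\{m\in\mathcal H_{\mathcal S}:\Pi U_0m=0\}$. This closed subspace omits $m^*$. For $m\notin\mathcal N$, the limit $\hat U\mathbf Y\to U_0m$ and (2.2) give divergence eventually along every admissible sequence. This proves Theorem 3.

The density (4.2) is Case 1 with $j=4$, $k=5$ and $u^*=\{1,2\}$. Balance entered this argument only through Lemma 2. Here only $X_1$ has two partners, and they are independent given $X_1$. Both sides of Lemma 2 are then $\simeq0$ without balance. This proves Corollary 1. ∎

### A.5. Proofs of Theorems 4 and 1

**Theorem 4.** Let $|N_j|=D$. Replace $\sigma$ by $\tanh(cx)$, with $c$ chosen so that $\langle\sigma^2\rangle=\rho$, and take
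$$
f\propto\prod_{k\in N_j}(1+\sigma_k)+\prod_{k\in N_j}(1-\sigma_k).
$$
Two predictors in $N_j$ have density proportional to $1+\sigma_k\sigma_l$, and hence maximal correlation $\rho$. All other pairs are independent.

Let $\mathsf K=\mathsf K_{[-1,1],h}$, which is compact and self-adjoint on $L_2([-1,1],W)$. Write its lowest spectral value as $-\kappa_h$. Rescaling compactly supported test functions to the left endpoint gives $\liminf_{h\to0}\kappa_h\ge\kappa>0$. Also $\langle\sigma\mathsf K\sigma\rangle\to\rho$. For small $h$, the number $a=\kappa_h\langle\sigma\mathsf K\sigma\rangle$ therefore satisfies $a(D-1)>1$. Let $\phi$ be an eigenfunction for $-\kappa_h$. It is continuous, and $\langle W\phi\rangle=0$.

Define $T,U$ using the population smoothers $S_u$ at these fixed bandwidths. For $k\in N_j$, put
$$
\ell_k(F)=\langle W(x_j)\phi(x_j)\sigma_kF\rangle,
$$
which depends only on $F_{jk}$. Since $(X_j,X_k)$ is uniform, $S_{jk}=(\mathsf K\otimes\mathsf K)P_{jk}$. For $l\in N_j\setminus\{k\}$,
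$$
P_{jk}F_{jl}=\langle F_{jl}(x_j,\cdot)\rangle+\sigma_k\langle\sigma F_{jl}(x_j,\cdot)\rangle .
$$
The operator $P_{jk}$ maps every other component of $F-F_{jk}$ to a univariate function. With response $m^*$, the update of $\{j,k\}$ thus sets
$$
\ell_k\leftarrow a\sum_{l\in N_j\setminus\{k\}}\ell_l+\ell_k(S_{jk}m^*),
$$
and no other update changes $\ell_k$.

Take $m^*=-\{\phi(x_j)-\phi(0)\}\sum_{k\in N_j}\sigma_k\in\mathcal H_{\mathcal S}$. Then $\ell_k(S_{jk}m^*)=a\{1+(D-1)\rho\}\langle W\phi^2\rangle>0$, so all $\ell_k(Um^*)$ are positive. Each further application of $T$ multiplies $\min_k\ell_k$ by at least $a(D-1)>1$.

By Lemma 1, $\hat T\to T$ strongly and $\hat U\mathbf Y\to Um$. At fixed bandwidths, $\hat T$ maps bounded sequences to uniformly Lipschitz ones, so the compactness hypothesis of Lemma 4 holds. Lemma 4(b), with $G=Um^*$, gives divergence whenever $\Pi Um\ne0$. ∎

**Theorem 1.** Assume (ii). If $D\le1$, then $\gamma=0$. Otherwise (A.5) gives $\gamma\le\kappa(D-1)(1-c)<1$. Theorem 2(a) yields (i).

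Conversely, if the model is not essentially hereditary, Theorem 3 contradicts (i). If $\kappa(D-1)>1$, apply Theorem 4 with $\rho$ close to one. For any $\eta$, a small enough fixed $h$ gives a vector in $\mathcal B_n(\eta)$ for all large $n$, so (i) fails again. ∎
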